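# Optimal Estimation of Transition Matrices in High Dimensional Elliptical Vector Autoregressions with Hidden Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust methods for high dimensional vector autoregressive (VAR) processes estimate a linear predictor of the recorded series. When relevant series are hidden, this predictor differs from the transition matrix, and under Gaussian innovations no estimator is consistent in general. In this paper, we show that heavy-tailed elliptical innovations remove this obstacle at a parametric rate. We allow any number of hidden series, feedback in both directions, and Gaussian measurement noise. Our estimator solves convex programs, and has a data-driven error bound that requires no moments, mixing, or stationarity of the common volatility. When the shocks to log-volatility have standard deviation $\sigma$, its entrywise error in high dimensions is of order $\sqrt{\log d/(\sigma^2T)}$. A matching lower bound shows that this rate is minimax optimal. For multivariate $t$ innovations with $\nu$ degrees of freedom, the rate is $\sqrt{\nu\log d/T}$, so heavier tails make the problem easier. As an application, we recover the Granger causal relations among $d$ recorded series, defined relative to the complete system, from order $\log d$ observations.

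## 1. Introduction

A common reason to fit a vector autoregression is to learn which series drive which. Granger (1980) defined this relation with respect to all relevant information. A panel of stocks, genes, or brain regions contains only part of that information.

Let $\boldsymbol O_t\in\mathbb R^d$ collect the series under study and $\boldsymbol H_t\in\mathbb R^m$ the hidden ones. We consider
$$
\begin{pmatrix}\boldsymbol O_t\\ \boldsymbol H_t\end{pmatrix}
=\begin{pmatrix}\mathbf A&\mathbf F_{12}\\ \mathbf F_{21}&\mathbf F_{22}\end{pmatrix}
\begin{pmatrix}\boldsymbol O_{t-1}\\ \boldsymbol H_{t-1}\end{pmatrix}+\boldsymbol E_t. \tag{1.1}
$$
The goal is to estimate $\mathbf A$ from $T$ consecutive, possibly noisy, observations of $\boldsymbol O_t$. The dimension $d$ may far exceed $T$, and $m$ is unknown.

The case $m=0$ is well understood. Han & Liu (2013) and Basu & Michailidis (2015) obtained parametric rates for Gaussian processes. Qiu et al. (2015) proposed an elliptical VAR model and a quantile-based estimator with the same rates under a mixing condition, and applied it to Granger causality. Wang & Tsay (2023) treated mixing processes with slightly more than two moments. These methods target the solution of a Yule–Walker equation for the recorded series. When $m>0$, that solution can have large entries where $\mathbf A$ has zeros (Geiger et al., 2015).

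Work on $m>0$ falls into two groups. The first restricts the hidden structure. Jalali & Sanghavi (2012) require few hidden series, each acting on many observed ones. Salehkaleybar et al. (2018) require an acyclic hidden network, and detect entries above a bias bound that does not shrink with $T$. Hochsprung et al. (2025) use qualitative knowledge of the graph and exclude effects of observed series on hidden ones.

The second group exploits non-Gaussianity. Geiger et al. (2015) prove that $\mathbf A$ is generically identifiable when $m\le d$ and all innovation coordinates are independent and non-Gaussian. They give no convergence rate, and their assumption excludes elliptical innovations. Bodik & Pasche (2024) show, at the population level, that causality in extremes resists hidden confounders under tail conditions.

In this paper, we determine the optimal rate in high dimensions when $\boldsymbol E_t$ is a Gaussian vector times a common random scale $\sqrt{S_t}$. We assume geometric stability and uncorrelated observed and hidden innovations. We place no restriction on the number of hidden series or on their graph. If the shocks to $\log S_t$ have standard deviation $\sigma$, the minimax entrywise rate is
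$$
\min\Big\{1,\sqrt{\frac{\log d}{\sigma^2T}}\Big\}. \tag{1.2}
$$
This holds for $T\lesssim d/\log^2d$, even when $\log S_t$ is a random walk. For independent innovations with a fixed non-Gaussian law, it holds up to $T=d^{2-\varepsilon}$. For fixed $\sigma$, (1.2) is the rate of Qiu et al. (2015), now attained under hidden confounding. To our knowledge, it is the first convergence rate for $\mathbf A$ that is uniform over the number and the graph of the hidden series.

The method rests on one observation. The cross-sectional mean square of the data and each lagged cross-product are, up to noise, two linear filters of the same volatility path. The ratio of their leading coefficients does not involve the hidden series. Using changes in variance as an instrument goes back to Rigobon (2003) and Lewbel (2012); see also Lewis (2021) and Zou et al. (2026). Eliminating an unknown input from two filtered copies is the cross-relation method of Xu et al. (1995), and normalizing by the recent size of the series follows Ling (2005). The new difficulty is that the volatility is unobserved and may have no moments, while the filters are infinite and may be non-invertible or share zeros.

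As an application, we estimate Granger causality relative to the complete system. The estimated graph has no false edges with high probability, however little the volatility varies. In high dimensions it is exact at the optimal sample size.

## 2. Background

This section fixes notation and collects the published results that we use.

### 2.1. Notation

For a matrix $\mathbf M$, we write $\|\mathbf M\|_{\max}$ for its largest absolute entry and $\|\mathbf M\|_\infty$ for its largest absolute row sum. Its spectral, Frobenius, and nuclear norms are $\|\mathbf M\|_2$, $\|\mathbf M\|_F$, and $\|\mathbf M\|_*$.

A *filter* is a sequence $a=(a_0,a_1,\ldots)$; finite vectors are padded with zeros. It acts on a series $x$ by $(a*x)_t=\sum_{k\ge0}a_kx_{t-k}$. For $r\in(0,1)$, let $|a|_r=\sum_k|a_k|r^{-k}$, so that $|a*a'|_r\le|a|_r|a'|_r$. Let $\nabla=(1,-1,0,\ldots)$ and $\dot x=\nabla*x$. The series $x$ delayed by $q$ steps is $x_{\cdot-q}$.

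The positive constants $c$ and $C$ may change between lines. They depend only on the parameters $L,\rho,r$ introduced below and, in results that assume Condition 3, on $K,\delta,\varepsilon$. They never depend on $d$, $m$, or $T$.

### 2.2. Elliptical Innovations

If $\boldsymbol G$ is standard Gaussian and $S>0$ is independent of it, then $\sqrt S\,\boldsymbol\Omega^{1/2}\boldsymbol G$ is elliptical with scatter $\boldsymbol\Omega$. Normal scale mixtures are the elliptical families that extend consistently to every dimension (Kano, 1994). They are therefore the natural class when $m$ is unrestricted.

### 2.3. Gaussian Polynomials

Let $\boldsymbol g$ be a standard Gaussian vector. For symmetric $\mathbf P$, put $[\mathbf P]=\boldsymbol g^\top\mathbf P\boldsymbol g-\operatorname{tr}\mathbf P$.

**Proposition 2.1.**

1. (Rudelson & Vershynin, 2013.) *For $x>0$, with probability at least $1-2e^{-x}$, we have $|[\mathbf P]|\le C(\|\mathbf P\|_F\sqrt x+\|\mathbf P\|_2x)$.*
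2. (Nualart, 2006, Section 1.1.) *We have $[\mathbf P][\mathbf Q]=J_4(\mathbf P\otimes\mathbf Q)+4J_2(\mathbf P\mathbf Q)+2\operatorname{tr}(\mathbf P\mathbf Q)$. The Wiener–Itô integral $J_k$ is linear and satisfies $\|J_k(\cdot)\|_{L^2}\le\sqrt{k!}\,\|\cdot\|_F$.*
3. (Janson, 1997, Chapter 5.) *A polynomial $\Xi$ of degree at most four in $\boldsymbol g$ satisfies $\|\Xi\|_{L^x}\le x^2\|\Xi\|_{L^2}$ for $x\ge2$. Hence $|\Xi|\le ex^2\|\Xi\|_{L^2}$ with probability at least $1-e^{-x}$.*

## 3. Model

**Definition 3.1.** *The observations $\boldsymbol X_1,\ldots,\boldsymbol X_T\in\mathbb R^d$ follow a partially observed elliptical VAR if $\boldsymbol X_t=\boldsymbol O_t+\boldsymbol N_t$ and the following hold.*

1. *The state $\boldsymbol Z_t=(\boldsymbol O_t^\top,\boldsymbol H_t^\top)^\top$ is the causal solution $\sum_{k\ge0}\mathbf F^k\boldsymbol E_{t-k}$ of (1.1), where $\mathbf F$ is the full transition matrix and*
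$$
\boldsymbol E_t=\sqrt{S_t}\,\boldsymbol\Omega^{1/2}\boldsymbol G_t,\qquad
\boldsymbol\Omega=\operatorname{diag}(\boldsymbol\Psi,\boldsymbol\Psi_H),\qquad
\boldsymbol\Psi\succ0,\quad\boldsymbol\Psi_H\succeq0 .
$$
2. *The noise is $\boldsymbol N_t=\sqrt\tau\sum_{k\ge0}\mathbf B'_k\boldsymbol G'_{t-k}$ for some $\tau\ge0$.*
3. *The vectors $\boldsymbol G_t,\boldsymbol G'_t$, $t\in\mathbb Z$, are independent and standard Gaussian. The volatility $S=\{S_t\}_{t\in\mathbb Z}$ is a positive process independent of them.*

*We fix the scales of $S$ and $\tau$ by $\operatorname{tr}\boldsymbol\Psi=\sum_k\|\mathbf B'_k\|_F^2=d$.*

**Remark 3.2.** Some restriction like block diagonality of $\boldsymbol\Omega$ is needed to define $\mathbf A$. Otherwise, replacing $\boldsymbol H_t$ by $\boldsymbol H_t+\mathbf M\boldsymbol O_t$ would turn $\mathbf A$ into $\mathbf A-\mathbf F_{12}\mathbf M$ without changing the data. The term $\boldsymbol N_t$ covers serially and cross-sectionally correlated measurement error. By linearity, it also covers hidden series driven by Gaussian shocks of constant variance.

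Independent $S_t$ with a common law give i.i.d. elliptical innovations. The Gaussian and multivariate $t$ processes simulated by Qiu et al. (2015) use one scale for the whole trajectory, which is the case $S_t\equiv S_0$.

Let $\mathbf B_k$ consist of the first $d$ rows of $\mathbf F^k\boldsymbol\Omega^{1/2}$. Then
$$
\boldsymbol O_t=\sum_{k\ge0}\sqrt{S_{t-k}}\,\mathbf B_k\boldsymbol G_{t-k},\qquad
\mathbf B_0\mathbf B_0^\top=\boldsymbol\Psi,\qquad
\mathbf B_1\mathbf B_0^\top=\mathbf A\boldsymbol\Psi. \tag{3.1}
$$

**Condition 1.** *There are $L\ge1$, $\rho\in(0,1)$, and $d_*\in[1,d]$ with the following property. For every $k\ge0$, each row of $\mathbf B_k$ and of $\mathbf B_k'$ has Euclidean norm at most $L\rho^k$, and both matrices have spectral norm at most $L\rho^k\sqrt{d/d_*}$.*

The bounds on $\mathbf B_k$ hold with $d_*=d$ if $\|\boldsymbol\Omega\|_2$ and $\rho^{-k}\|\mathbf F^k\|_2$ are bounded. A smaller *effective dimension* $d_*$ allows common factors of growing strength. The hidden series need not have a small effect.

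For $h\in\{0,1\}$ and $i,j\le d$, define the observable series
$$
V_t=\|\boldsymbol X_t\|_2^2/d,\qquad Y_t=X_{t+h,i}X_{t,j},
$$
and the filters $b_k=\|\mathbf B_k\|_F^2/d$ and $y_k=(\mathbf B_{k+h}\mathbf B_k^\top)_{ij}$. We suppress $h,i,j$ in $Y$ and $y$.

**Proposition 3.3.** *Assume Condition 1 and $\sum_k\rho^kS_{-k}<\infty$. Then $|b_k|,|y_k|\le L^2\rho^{2k}$ and $b_0=1$. Also, $y_0=\boldsymbol\Psi_{ij}$ if $h=0$, and $y_0=(\mathbf A\boldsymbol\Psi)_{ij}$ if $h=1$. Moreover, $\mathbb E(\dot V\mid S)=b*\dot S$ and $\mathbb E(\dot Y\mid S)=y*\dot S$, so*
$$
b*\mathbb E(\dot Y\mid S)=y*\mathbb E(\dot V\mid S). \tag{3.2}
$$

*Proof.* By (3.1), $\mathbb E(V\mid S)=b*S+\tau$, and $\mathbb E(Y\mid S)$ equals $y*S$ plus a constant. Differencing removes the constants, and convolution is commutative. The coefficient bounds follow from Cauchy–Schwarz. ∎

Equation (3.2) takes the place of the Yule–Walker equation. The hidden series enter only through the nuisance coefficients $b_k,y_k$ with $k\ge1$.

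## 4. Method

We first estimate $\boldsymbol\Psi$ and $\mathbf A\boldsymbol\Psi$ entry by entry from (3.2), and then solve for $\mathbf A$. The bounds in Condition 1 are inputs. Fix $r\in(\rho,1)$ and set
$$
\ell=\log(dT),\quad \mu=\ell+\frac{T\ell^3}{d_*},\quad
p=\Big\lceil\frac{\log T}{\log(1/\rho)}\Big\rceil,\quad
\mathcal T=\{\lceil T/2\rceil,\ldots,T-1\}.
$$
We assume $T\ge4p+4$ throughout. For $t\in\mathcal T$ and $0\le k\le p$, define a local scale and a matrix of instruments:
$$
U_t=\sum_{u=1}^{t+1}r^{t+1-u}V_u,\qquad \mathbf D_{tk}=r^k\dot V_{t-k}/U_t .
$$
We measure the correlation of a series $x$ with the instruments by the seminorm
$$
\|x\|_D=\sup_{\boldsymbol\beta\ne0}
\frac{\big|\sum_{t\in\mathcal T}(\mathbf D\boldsymbol\beta)_t\,x_t/U_t\big|}
{\sqrt\ell\,\|\mathbf D\boldsymbol\beta\|_2+\mu\|\boldsymbol\beta\|_1}. \tag{4.1}
$$
For each $(h,i,j)$, let $(\hat b,\hat y)$ solve
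$$
\begin{aligned}
\min_{b',y'\in\mathbb R^{p+1}}\ &\max_{0\le q\le p}\ r^q\big\|(b'*\dot Y-y'*\dot V)_{\cdot-q}\big\|_D\\
\text{s.t. }\ &b_0'=1,\qquad |b_k'|,|y_k'|\le L^2\rho^{2k}\quad(0\le k\le p),
\end{aligned} \tag{4.2}
$$
and put $(\widehat{\boldsymbol\Gamma}_h)_{ij}=\hat y_0$. The transition matrix is estimated by the Dantzig-type program of Han & Liu (2013):
$$
\widehat{\mathbf A}=\operatorname*{argmin}_{\mathbf M}\sum_{jk}|\mathbf M_{jk}|
\quad\text{s.t.}\quad
\|\mathbf M\widehat{\boldsymbol\Gamma}_0-\widehat{\boldsymbol\Gamma}_1\|_{\max}\le\lambda. \tag{4.3}
$$
If (4.3) is infeasible, set $\widehat{\mathbf A}=\mathbf 0$. We choose $\lambda$ from the *observed information*
$$
\widehat{\mathcal I}=\min_{\beta_0=1}\big\{\|\mathbf D\boldsymbol\beta\|_2^2+\mu\|\boldsymbol\beta\|_1^2\big\},
$$
a penalized residual sum of squares for predicting $\dot V_t$ from its past.

**Remark 4.1.** The maximum over delays in (4.2) lets us pass the residual through the unknown filter $b$ once more. The result lies, up to small errors, in the span of the instruments. This is why $b$ never has to be inverted, and why $b$ and $y$ need not be identifiable beyond their leading coefficients.

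**Remark 4.2.** By duality, $\|x\|_D\le z$ if and only if $\|\mathbf D^\top(x/U-\boldsymbol w)\|_\infty\le z\mu$ for some $\boldsymbol w$ with $\|\boldsymbol w\|_2\le z\sqrt\ell$. Thus (4.2) is a second-order cone program. The proofs only need it solved to additive accuracy one. The total cost is polynomial in $d$ and $T$, and does not involve $m$.

## 5. Theoretical Properties

We first give a guarantee for a fixed volatility path. We then derive explicit rates and show that they are optimal. All proofs are in the supplementary material below.

**Condition 2.** $\displaystyle\sum_{u\le0}r^{-u}S_u\le\sum_{u=1}^{\lceil T/2\rceil}r^{-u}S_u.$

This condition excludes volatility before the sample that is exponentially larger, in $T$, than volatility within it. Define
$$
W_t=\tau+\sum_{k\ge0}r^kS_{t+1-k},\qquad
\|f\|_S^2=\sum_{t\in\mathcal T}\frac{(f*S)_t^2}{W_t^2},\qquad
\mathcal I=\min_{f\in\mathbb R^{2p+2},\,f_0=1}\big\{\|f\|_S^2+|f|_r^2\big\}.
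$$
The *path information* $\mathcal I$ measures the relative errors of the best linear forecast of $S_t$ from its own past. Let
$$
\mathrm{Err}=\max\big\{\|\widehat{\boldsymbol\Gamma}_0-\boldsymbol\Psi\|_{\max},\
\|\widehat{\boldsymbol\Gamma}_1-\mathbf A\boldsymbol\Psi\|_{\max}\big\}.
$$

**Lemma 5.1.** *Assume Condition 1. There is $C_0=C_0(L,\rho,r)$ such that, conditionally on any path $S$ satisfying Condition 2, with probability at least $1-(dT)^{-2}$,*
$$
\mathrm{Err}\le\widehat\Delta:=C_0\sqrt{\mu/\widehat{\mathcal I}}\le C\sqrt{\mu/\mathcal I}.
$$

**Theorem 5.2.** *Suppose in addition that $\|\mathbf A\|_\infty\le M$, and take $\lambda=(1+M)\widehat\Delta$. On the event of Lemma 5.1,*
$$
\|\widehat{\mathbf A}-\mathbf A\|_{\max}\le2\|\boldsymbol\Psi^{-1}\|_\infty\lambda
\le C\|\boldsymbol\Psi^{-1}\|_\infty(1+M)\sqrt{\mu/\mathcal I}. \tag{5.1}
$$
*If each row of $\mathbf A$ has at most $s$ nonzero entries, then also*
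$$
\|\widehat{\mathbf A}-\mathbf A\|_\infty\le2s\|\widehat{\mathbf A}-\mathbf A\|_{\max}. \tag{5.2}
$$

No distribution for $S$ has been assumed so far. The next condition covers i.i.d. elliptical innovations ($\phi=0$) and persistent volatility up to a random walk ($\phi=1$).

**Condition 3.** *For some $K\ge1$, $\phi\in[0,1]$, and $\sigma\in(0,K]$,*
$$
\log S_t=\phi\log S_{t-1}+\sigma\eta_t,
$$
*where the $\eta_t$ are i.i.d. with mean zero, variance one, and $\mathbb Ee^{|\eta_t|/K}\le2$. We take the stationary solution if $\phi<1$, and $S_0=1$ if $\phi=1$. If $\tau>0$, we also require $\tau\le K$ and $\sigma^2\le K^2(1-\phi^2)$.*

The estimator is unchanged when the data are rescaled, so centering $\log S_t$ loses no generality. Since $K$ is arbitrary, the innovations may have any positive tail index.

**Theorem 5.3.** *Assume Conditions 1 and 3 and $\|\mathbf A\|_\infty\le M$. Fix $\delta,\varepsilon\in(0,1)$. For $T\ge C$, each of the following holds with probability at least $1-\delta$.*

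1. *With $\lambda=(1+M)\widehat\Delta$,*
$$
\|\widehat{\mathbf A}-\mathbf A\|_{\max}\le2\|\boldsymbol\Psi^{-1}\|_\infty\lambda\le C\|\boldsymbol\Psi^{-1}\|_\infty(1+M)
\Big[\sqrt{\frac{\ell}{\sigma^2T}}+\sqrt{\frac{\ell^3}{\sigma^2d_*}}\Big].
$$
2. *If $\phi=0$ and $r=\rho^{\varepsilon/4}$, then*
$$
\mathrm{Err}\le\Delta:=C\Big[\sqrt{\frac{\ell}{\sigma^2T}}+\Big(\frac{\ell^3}{\sigma^2d_*}\Big)^{1/(1+\varepsilon)}\Big],
$$
*and $\lambda=(1+M)\Delta$ gives $\|\widehat{\mathbf A}-\mathbf A\|_{\max}\le2\|\boldsymbol\Psi^{-1}\|_\infty(1+M)\Delta$.*

*In both cases (5.2) holds for row-sparse $\mathbf A$. The constants do not depend on $\phi$ or $\sigma$.*

The lower bound applies to every volatility process. Define
$$
\mathcal I_+=\sum_{t=1}^{T-1}\mathbb E\Big(\frac{S_t-S_{t-1}}{S_t+S_{t-1}}\Big)^2 .
$$

**Theorem 5.4.** *Fix any law for $S$. Let $d\ge5$, $\rho\in(0,1)$, and*
$$
0<a\le\frac{\rho^4}{4}\min\Big\{1,\sqrt{\log d/\mathcal I_+}\Big\}.
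$$
*Consider the models satisfying Condition 1 with $L=1$ and $d_*=d$, in which $m=2d$, $\tau=0$, $\boldsymbol\Psi=\mathbf I$, and the only nonzero entry of $\mathbf A$ is off-diagonal and equals $a$. For every estimator $\check{\mathbf A}$, even one that is given $S$, one of these models has*
$$
\mathbb P\big(\|\check{\mathbf A}-\mathbf A\|_{\max}\ge a/2\big)\ge1/2 .
$$
*Likewise, every estimator of the support of $\mathbf A$ fails with probability at least $1/2$ in one of them. Under Condition 3, $\mathcal I_+\le\sigma^2T/2$.*

**Remark 5.5.** Suppose that $M\ge1$ and $\|\boldsymbol\Psi^{-1}\|_\infty$ are bounded. Analogous factors appear in the bounds of Qiu et al. (2015). Theorems 5.3 and 5.4 then show that (1.2) is the minimax rate whenever $T\ell^2\le d_*$, for each volatility law in Condition 3. The estimator attains it without knowing $\sigma$, $\phi$, $\tau$, $m$, or the law of $\eta_t$. If $\phi=0$, $\sigma$ is fixed, and $d_*\asymp d$, part 2 extends optimality to $T\le d^{2-2\varepsilon}$.

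## 6. Granger Causality

We now apply these results to causality relative to the complete system.

**Definition 6.1** (after Granger, 1980). *For $j\ne k$, series $k$ Granger causes series $j$ if the conditional law of $O_{t+1,j}$ given $S$ and $\{\boldsymbol Z_u\}_{u\le t}$ changes when $\{O_{u,k}\}_{u\le t}$ is deleted from the conditioning.*

The hidden series remain in the conditioning set. Hence a common hidden driver does not create an edge.

**Theorem 6.2.** *Series $k$ Granger causes series $j$ if and only if $\mathbf A_{jk}\ne0$. In the setting of Theorem 5.2, let $\gamma\ge2\|\boldsymbol\Psi^{-1}\|_\infty\lambda$ and $\widetilde{\mathbf A}_{jk}=\widehat{\mathbf A}_{jk}1\{|\widehat{\mathbf A}_{jk}|>\gamma\}$. On the event of Lemma 5.1:*

1. *every nonzero entry of $\widetilde{\mathbf A}$ corresponds to a nonzero entry of $\mathbf A$ of the same sign;*
2. *if all nonzero entries of $\mathbf A$ exceed $2\gamma$ in absolute value, then $\operatorname{sign}(\widetilde{\mathbf A})=\operatorname{sign}(\mathbf A)$.*

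**Remark 6.3.** Part 1 holds even for Gaussian data, because a small $\widehat{\mathcal I}$ raises the threshold. Now let $a\le\rho^4/4$ be the smallest nonzero $|\mathbf A_{jk}|$. In the regimes of Remark 5.5, $T\ge C\log d/(\sigma^2a^2)$ suffices for exact recovery. By Theorem 5.4, this order is necessary.

## 7. Examples

We specialize the theory to standard models. No numerical experiments are reported.

**Multivariate $t$ innovations.** Let $S_t$ be i.i.d. and proportional to $1/\chi^2_\nu$, with $\nu\ge1$. Then $\sigma^2=\psi_1(\nu/2)\asymp1/\nu$, where $\psi_1$ is the trigamma function. The bounds $\psi_1(\nu/4)\le4\sigma^2$ and $\sigma\ge2/\nu$ give $\mathbb Ee^{x\eta_t}\le e^{2x^2}$ for $|x|\le1/2$. So one value of $K$ serves for all $\nu$, and the rate is $\min\{1,\sqrt{\nu\log d/T}\}$. This includes Cauchy innovations, which have no mean.

**Common stochastic volatility.** Gaussian $\eta_t$ gives a volatility process of the type used for large macroeconomic VARs by Carriero et al. (2016). With $\tau=0$, the rate (1.2) is uniform over $0\le\phi\le1$.

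**A single scale.** If $S_t\equiv S_0$, then $\mathcal I_+=0$, and Theorem 5.4 rules out consistency. This covers Gaussian processes and jointly multivariate $t$ trajectories. It is variation of the scale over time that removes confounding.

## 8. Conclusion

We studied elliptical VAR processes of which only a part is recorded, and obtained three results. (i) A relation between two filters of the volatility path replaces the Yule–Walker equation and is valid under hidden confounding. (ii) A convex estimator based on it has a data-driven error bound for every volatility path satisfying Condition 2. (iii) In high dimensions, the resulting rates for the transition matrix and the Granger graph are minimax optimal in $d$, $T$, and $\sigma$.

The results have limits. The volatility must be independent of the Gaussian shocks, which excludes GARCH feedback. The constants are not computed explicitly. The terms involving $d_*$ do not vanish when $T\to\infty$ with $d$ fixed, and we do not claim that they are optimal.

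## Supplementary Material

### A.1. A Bound on the Noise

In A.1 and A.2 we condition on a path $S$ satisfying Condition 2. We write $\bar V,\bar Y,\bar U$ for conditional means. Put $R_u=\tau+\sum_{k\ge0}\rho^kS_{u-k}$. Since $\tau+S_u\le\bar V_u\le L^2R_u$ and $\rho<r$, for $t\in\mathcal T$ we have
$$
W_t/2\le\bar U_t\le L^2\sum_{k\ge0}r^kR_{t+1-k}\le CW_t. \tag{A.1}
$$
The first inequality uses Condition 2.

**Lemma A.1.** *There is $c_0>0$ such that, if $\ell^3\le c_0d_*$, the following hold with probability at least $1-(dT)^{-2}$.*

*(a) For all $t\in\mathcal T$ and $0\le k\le p$,*
$$
|U_t-\bar U_t|+r^k|(\dot V-b*\dot S)_{t-k}|\le C\sqrt{\ell/d_*}\;\bar U_t\le\bar U_t/2 .
$$
*(b) For all $h,i,j$ and $0\le q\le2p$,*
$$
r^q\|(\dot Y-y*\dot S)_{\cdot-q}\|_D+r^q\|(\dot V-b*\dot S)_{\cdot-q}\|_D\le C .
$$

*Proof.* The series $V$ is the average of the series $Y$ with $h=0$ and $i=j$. By the triangle inequality, (b) therefore follows from
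$$
r^q\|(Y-\bar Y)_{\cdot-q}\|_D\le C,\qquad 0\le q\le2p+1. \tag{A.2}
$$
We apply Proposition 2.1 with $x$ a large multiple of $\ell$. There are at most $e^{C\ell}$ applications in total, so a union bound gives the stated probability.

*Step 1: normalization.* Let $\tilde{\boldsymbol X}_u=\boldsymbol X_u/\sqrt{R_u}$ for $1\le u\le T$. For each $k$, the map
$$
\{\boldsymbol G_u\}\mapsto\big\{\sqrt{S_{u-k}/R_u}\;\mathbf B_k\boldsymbol G_{u-k}\big\}_{u=1}^T
$$
is a shift followed by a block diagonal map. Its norm is at most $\rho^{-k/2}\|\mathbf B_k\|_2$. The corresponding map for $\boldsymbol N$ has norm at most $\|\mathbf B'_k\|_2$.

Summing over $k$, we can write the stacked vector $\tilde{\boldsymbol X}$ as $\boldsymbol\Lambda\boldsymbol g$, with $\boldsymbol g$ standard Gaussian in $\mathbb R^{dT}$ and $\|\boldsymbol\Lambda\|_2^2\le Cd/d_*$. Let $\boldsymbol\Lambda_u$ denote the $d$ rows belonging to time $u$, and $\boldsymbol\Lambda^{i}$ the $T$ rows belonging to coordinate $i$. The same argument, with the row bounds of Condition 1, gives $\|\boldsymbol\Lambda^i\|_2\le C$. Also, $\|\boldsymbol\Lambda_u\|_F^2=d\bar V_u/R_u\le L^2d$.

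*Step 2: the weights.* Put
$$
\omega_t=(U_t-\bar U_t)/\bar U_t,\qquad \xi_{tk}=r^k(\dot V-b*\dot S)_{t-k}/\bar U_t .
$$
By (A.1), each of these equals $[\mathbf Q]$ for some $\mathbf Q=d^{-1}\sum_u\gamma_u\boldsymbol\Lambda_u^\top\boldsymbol\Lambda_u$ with $\sum_u|\gamma_u|\le C$. Such a matrix has $\|\mathbf Q\|_*\le C$ and
$$
\|\mathbf Q\|_2\le C/d_*,\qquad \|\mathbf Q\|_F^2\le\|\mathbf Q\|_2\|\mathbf Q\|_*\le C/d_*. \tag{A.3}
$$
Proposition 2.1(1) gives $|\omega_t|+|\xi_{tk}|\le C\sqrt{\ell/d_*}$. This proves (a) when $c_0$ is small.

*Step 3: the products.* Fix $h,i,j,q$ and put $\zeta_t=r^q(Y-\bar Y)_{t-q}/\bar U_t=[\mathbf P_t]$. For any vector $\boldsymbol w$, the matrix $\sum_tw_t\mathbf P_t$ is the symmetric part of $(\boldsymbol\Lambda^i)^\top\mathbf M\boldsymbol\Lambda^j$. Here $\mathbf M$ is supported on a single diagonal, with entries
$$
w_t\,r^q\sqrt{R_{t-q+h}R_{t-q}}\,/\,\bar U_t .
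$$
By (A.1), these are at most $C|w_t|$ in absolute value. Each $\mathbf P_t$ has rank at most two. Therefore
$$
\Big\|\sum_tw_t\mathbf P_t\Big\|_F\le C\|\boldsymbol w\|_2,\qquad
\Big\|\sum_tw_t\mathbf P_t\Big\|_2\le C\|\boldsymbol w\|_\infty,\qquad
\|\mathbf P_t\|_*\le C. \tag{A.4}
$$
In particular, Proposition 2.1(1) gives $\max_t|\zeta_t|\le C\ell$.

*Step 4: expansion.* Let $\bar{\mathbf D}_{tk}=r^k(b*\dot S)_{t-k}/\bar U_t$. These numbers are nonrandom and bounded by $C$. With $\chi_{tk}=\xi_{tk}-2\bar{\mathbf D}_{tk}\omega_t$, Steps 2 and 3 give
$$
\sum_t\mathbf D_{tk}\frac{r^q(Y-\bar Y)_{t-q}}{U_t}
=\sum_t\zeta_t\frac{\bar{\mathbf D}_{tk}+\xi_{tk}}{(1+\omega_t)^2}
=\sum_t\zeta_t\bar{\mathbf D}_{tk}+\sum_t\zeta_t\chi_{tk}+O\Big(\frac{T\ell^2}{d_*}\Big). \tag{A.5}
$$

Consider the second sum on the right. Write $\chi_{tk}=[\mathbf Q_t]$, where $\mathbf Q_t$ satisfies (A.3). By (A.4),
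$$
\Big\|\sum_t\mathbf P_t\otimes\mathbf Q_t\Big\|_F^2
=\sum_{u,v}\Big\|\sum_t(\mathbf Q_t)_{uv}\mathbf P_t\Big\|_F^2
\le C\sum_t\|\mathbf Q_t\|_F^2\le\frac{CT}{d_*}.
$$
Both $\|\mathbf P_t\mathbf Q_t\|_F$ and $|\operatorname{tr}(\mathbf P_t\mathbf Q_t)|$ are at most $\|\mathbf P_t\|_*\|\mathbf Q_t\|_2\le C/d_*$. Parts 2 and 3 of Proposition 2.1 now give
$$
\Big|\sum_t\zeta_t\chi_{tk}\Big|\le C\ell^2\big(\sqrt{T/d_*}+T/d_*\big)\le C\mu .
$$

For the first sum, equip the column space of $\bar{\mathbf D}$ with the norm $\sqrt\ell\|\boldsymbol w\|_2+\ell\|\boldsymbol w\|_\infty$. Its unit ball has a $1/2$-net with at most $5^{p+1}\le e^{C\ell}$ points. By (A.4) and Proposition 2.1(1), $|\sum_tw_t\zeta_t|\le C$ on the net, and hence on the ball. So, for all $\boldsymbol\beta$,
$$
\Big|\sum_t\zeta_t(\bar{\mathbf D}\boldsymbol\beta)_t\Big|
\le C\big(\sqrt\ell\|\bar{\mathbf D}\boldsymbol\beta\|_2+\ell\|\boldsymbol\beta\|_1\big)
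\le C\big(\sqrt\ell\|\mathbf D\boldsymbol\beta\|_2+\mu\|\boldsymbol\beta\|_1\big).
$$
The last step uses $\|\mathbf D-\bar{\mathbf D}\|_{\max}\le C\sqrt{\ell/d_*}$ and $\ell\sqrt{T/d_*}\le\mu$. Multiplying (A.5) by $\beta_k$ and summing over $k$ proves (A.2). ∎

### A.2. Proof of Lemma 5.1

Suppose first that $\ell^3>c_0d_*$, so that $\mu\ge c_0T$. Then $\mu\le\widehat{\mathcal I}\le C\mu$ and $\mathcal I\le CT$. Since $\mathrm{Err}\le2L^2$, the lemma holds trivially.

Otherwise, we work on the event of Lemma A.1, where $cW_t\le U_t\le CW_t$. The rest of the proof is deterministic.

We use two elementary facts. Since $r^{k+1}S_{t-k}\le W_t$, Cauchy–Schwarz gives, for every filter $a$ and $q\ge0$,
$$
\|a\|_S+r^q\|(a*\dot S)_{\cdot-q}\|_D\le C\sqrt T\,|a|_r. \tag{A.6}
$$
Next, let $a^\circ$ be the truncation of $a$ to lags $0,\ldots,p$. If $|a_k|\le C(k+1)^2\rho^{2k}$, then $r>\rho$ and $\rho^p\le1/T$ imply
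$$
|a_k|r^{-k}\le C\rho^k,\qquad |a|_r\le C,\qquad |a-a^\circ|_r\le C/T. \tag{A.7}
$$

*Step 1: the error filter.* For any feasible pair in (4.2),
$$
b'*\dot Y-y'*\dot V=(b'*y-y'*b)*\dot S+b'*(\dot Y-y*\dot S)-y'*(\dot V-b*\dot S).
$$
By Lemma A.1(b), the last two terms change the objective by at most $C(|b'|_r+|y'|_r)\le C$. The pair $(b^\circ,y^\circ)$ is feasible, and
$$
|b^\circ*y-y^\circ*b|_r=|(b^\circ-b)*y-(y^\circ-y)*b|_r\le C/T .
$$
By (A.6), the optimal value of (4.2) is at most $C$. Define
$$
e=\hat b*y-\hat y*b,\qquad f=\nabla*b*e .
$$
Both filters satisfy (A.7), and $e_0=f_0=y_0-\hat y_0$ is the error to be bounded. Applying the decomposition above to $(\hat b,\hat y)$ gives
$$
r^q\|(e*\dot S)_{\cdot-q}\|_D\le C\qquad(0\le q\le p).
$$
For $q>p$, the left side is at most $C\sqrt T$ by (A.6). Multiplying by $b_qr^{-q}$, summing over $q$, and using (A.7) for $b$, we obtain
$$
\|b*e*\dot S\|_D\le C. \tag{A.8}
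$$

*Step 2: testing the error against itself.* Let $a\in\mathbb R^{p+1}$ and $\beta_k=a_kr^{-k}$. Then $\|\boldsymbol\beta\|_1=|a|_r$ and $(\mathbf D\boldsymbol\beta)_t=(a*\dot V)_t/U_t$. Lemma A.1(a) gives
$$
\big|(\mathbf D\boldsymbol\beta)_t-(b*a*\dot S)_t/U_t\big|\le C|a|_r\sqrt{\ell/d_*}. \tag{A.9}
$$
Take $a=e^\circ$ and put $v_t=(b*e*\dot S)_t/U_t=(f*S)_t/U_t$. By (A.6), (A.7), and (A.9),
$$
z:=\|\mathbf D\boldsymbol\beta-\boldsymbol v\|_2\le C\big(1+|e|_r\sqrt{T\ell/d_*}\big).
$$
Using this $\boldsymbol\beta$ in (4.1), we deduce from (A.8) that
$$
\|\mathbf D\boldsymbol\beta\|_2^2\le\langle\mathbf D\boldsymbol\beta,\boldsymbol v\rangle+z\|\mathbf D\boldsymbol\beta\|_2
\le(C\sqrt\ell+z)\|\mathbf D\boldsymbol\beta\|_2+C\mu|e|_r .
$$
Solve this quadratic inequality, and use $|e|_r\le C$ and $\|f\|_S\le C\|\boldsymbol v\|_2$. The result is
$$
\|\mathbf D\boldsymbol\beta\|_2^2+\|f\|_S^2\le C\Big(\ell+|e|_r\frac{T\ell^3}{d_*}\Big). \tag{A.10}
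$$
Since $\beta_0=e_0$, homogeneity gives
$$
e_0^2\,\widehat{\mathcal I}\le\|\mathbf D\boldsymbol\beta\|_2^2+\mu\|\boldsymbol\beta\|_1^2\le C\mu .
$$
This holds for all $h,i,j$, which proves $\mathrm{Err}\le\widehat\Delta$.

*Step 3: comparing $\widehat{\mathcal I}$ with $\mathcal I$.* Take any $\boldsymbol\beta$ with $\beta_0=1$. Put $a_k=\beta_kr^k$ and $f'=\nabla*b^\circ*a\in\mathbb R^{2p+2}$. Then $f_0'=1$ and $|f'|_r\le C\|\boldsymbol\beta\|_1$. By (A.6), (A.7), and (A.9),
$$
\|f'\|_S\le C\big(\|\mathbf D\boldsymbol\beta\|_2+\sqrt\mu\,\|\boldsymbol\beta\|_1\big).
$$
Minimizing over $\boldsymbol\beta$ gives $\mathcal I\le C\widehat{\mathcal I}$. ∎

### A.3. Proofs of Theorems 5.2 and 6.2

The argument for (4.3) is that of Han & Liu (2013). Suppose $\lambda\ge(1+M)\mathrm{Err}$. Then $\mathbf A$ is feasible. The program separates over rows, so each row of $\widehat{\mathbf A}$ has absolute sum at most that of the same row of $\mathbf A$. Hence
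$$
\|(\widehat{\mathbf A}-\mathbf A)\boldsymbol\Psi\|_{\max}
\le\|\widehat{\mathbf A}(\boldsymbol\Psi-\widehat{\boldsymbol\Gamma}_0)\|_{\max}+\lambda+\|\widehat{\boldsymbol\Gamma}_1-\mathbf A\boldsymbol\Psi\|_{\max}\le2\lambda .
$$
Multiplying by $\boldsymbol\Psi^{-1}$ and using Lemma 5.1 gives (5.1). The row comparison also shows that, in each row, the total error off the support of $\mathbf A$ is at most the total error on it. This gives (5.2).

We turn to Theorem 6.2. Given $S$ and $\{\boldsymbol Z_u\}_{u\le t}$, the variable $O_{t+1,j}$ is Gaussian with mean $(\mathbf A\boldsymbol O_t+\mathbf F_{12}\boldsymbol H_t)_j$ and variance $S_{t+1}\boldsymbol\Psi_{jj}$. If $\mathbf A_{jk}=0$, this law does not involve series $k$.

If $\mathbf A_{jk}\ne0$ and the law were unchanged by the deletion, then $O_{t,k}$ would be a function of the remaining conditioning variables. This is impossible, because its variance given those variables and $\{\boldsymbol Z_u\}_{u<t}$ is $S_t/(\boldsymbol\Psi^{-1})_{kk}>0$. Parts 1 and 2 follow from $\|\widehat{\mathbf A}-\mathbf A\|_{\max}\le\gamma$. ∎

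### A.4. Proof of Theorem 5.3

We bound the path information by a small-ball argument in the manner of Mendelson (2015).

**Lemma A.2.** *Assume Condition 3 and $T\ge C$. With probability at least $1-\delta/2$, Condition 2 holds and*
$$
\|f\|_S+|f|_r\ge c\sigma\sqrt T\,|f_0|\qquad\text{for all }f\in\mathbb R^{2p+2}.
$$
*If $\phi=0$, then $|f_0|$ may be replaced by $\max_k|f_k|$.*

*Proof.* Let $n=|\mathcal T|$. Call a lag $k$ *admissible* if $k=0$, or if $\phi=0$ and $0\le k\le2p+1$.

*Step 1: the scale.* For $k\ge1$,
$$
\log\frac{S_t}{S_{t-k}}=\sigma\sum_{j<k}\phi^j\eta_{t-j}-\sigma(1-\phi^k)\sum_{j\ge0}\phi^j\eta_{t-k-j}, \tag{A.11}
$$
where the second sum is absent if $\phi=1$. After division by $\sigma$, the coefficients are bounded by one and their squares sum to at most $2k$. Condition 3 gives $\mathbb Ee^{x\eta_t}\le e^{Cx^2}$ for $|x|\le c$. Thus, for a small constant $\alpha\in(0,1)$,
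$$
\mathbb E(S_{t\pm k}/S_t)^\alpha\le e^{C\alpha^2k}\le r^{-\alpha k/2}.
$$
Similarly, $\mathbb ES_t^{\pm\alpha}\le C$ if $\tau>0$ or $\phi=0$. Subadditivity of $x^\alpha$ now gives $\mathbb E(W_t/S_t)^\alpha\le C$. With $t_0=\lceil T/2\rceil$, it also gives
$$
\mathbb E\Big(\sum_{u\le0}r^{t_0-u}S_u/S_{t_0}\Big)^\alpha\le Cr^{\alpha t_0/2}.
$$
So Condition 2 fails with probability at most $Ce^{-cT}$.

*Step 2: anti-concentration.* For real $z$, we have $\mathbb E(\eta_t-z)^2=1+z^2$ and $\mathbb E(\eta_t-z)^4\le C(1+z^2)^2$. By the Paley–Zygmund inequality, $\eta_t$ falls outside any interval of length one with probability at least a constant $\pi_0>0$.

Let $c_1=1/(3K)$. Given $S_{u-1}$ and a real $z$, the values of $\eta_u$ for which $|S_u-z|<c_1\sigma S_u$ form a possibly empty interval. Its length is at most
$$
\sigma^{-1}\log\frac{1+c_1\sigma}{1-c_1\sigma}\le1 .
$$
Fix $f$ and an admissible $k$, and let
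$$
\mathcal E_t=\{|(f*S)_t|\ge c_1\sigma|f_k|S_{t-k}\}.
$$
If $k=0$, condition on $\{S_u\}_{u<t}$. If $\phi=0$, condition on $\{S_u\}_{u\ne t-k}$. In either case the conditional probability of $\mathcal E_t$ is at least $\pi_0$. Hence $\mathbb P(\mathcal E_t\mid\{S_u\}_{u\le t-2p-2})\ge\pi_0$.

Apply Azuma's inequality along each residue class of $t$ modulo $2p+2$. At least $\pi_0n/2$ of the events $\mathcal E_t$ occur, except with probability $(2p+2)e^{-cT/p}$. The ball $\{|f|_r\le1\}$ has a $(1/T)$-net in $|\cdot|_r$ with at most $(3T)^{2p+2}\le e^{C\log^2T}$ points. For $T\ge C$, with probability at least $1-\delta/6$, the count therefore holds for all net points and all admissible $k$.

*Step 3: conclusion.* We claim that, for a large constant $K_1$, with probability at least $1-\delta/6$,
$$
\#\{t\in\mathcal T:W_t>K_1S_{t-k}\}\le\pi_0n/4\quad\text{for all admissible }k .
$$
If $\phi>0$, only $k=0$ is admissible, and the claim follows from Step 1 and Markov's inequality. If $\phi=0$, the count is bounded for every $k$ by
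$$
\#\{t\in\mathcal T:W_t>K_1^{1/2}\}+\#\{1\le u\le T:S_u<K_1^{-1/2}\}.
$$
This has mean at most $CTK_1^{-\alpha/2}$, so Markov's inequality again proves the claim.

Each net point thus has at least $\pi_0n/4$ times $t$ with $|(f*S)_t|/W_t\ge c_1\sigma|f_k|/K_1$. It follows that $\|f\|_S\ge c\sigma\sqrt T|f_k|$ on the net. Passing to an arbitrary $f$ with $|f|_r=1$ changes the two sides by at most $C/\sqrt T\le1$ in total. Homogeneity completes the proof. ∎

*Proof of part 1.* Lemma A.2 gives $\mathcal I\ge c\sigma^2T$. Apply Theorem 5.2, noting that $(dT)^{-2}\le\delta/2$ for $T\ge C$.

*Proof of part 2.* If $\ell^3>c_0d_*$, the bound on $\mathrm{Err}$ is trivial. Otherwise, work on the events of Lemmas A.1 and A.2. Let $e$ and $f$ be the filters from Section A.2, and put $\theta=\sup_k|f_k|$. Apply Lemma A.2 to $f^\circ$, and control $f-f^\circ$ by (A.6) and (A.7). Then (A.10) yields
$$
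\sigma^2T\theta^2\le C\big(\ell+|e|_rT\ell^3/d_*\big). \tag{A.12}
$$

We show that $|e|_r\le C\theta^{1-\varepsilon}$. Write $f(z)=\sum_kf_kz^k$, and similarly for $b$ and $e$, so that $f(z)=(1-z)b(z)e(z)$. Since
$$
|f_k|\le\min\{\theta,C\rho^k\}\le C\theta^{1-\varepsilon}\rho^{\varepsilon k},
$$
we have $|f(z)|\le C\theta^{1-\varepsilon}$ for $|z|\le\rho^{-\varepsilon/2}$.

The power series with $b_0=1$ and $|b_k|\le L^2\rho^{2k}$ form a compact set under uniform convergence on $|z|\le1/\rho$. On this set, the functional
$$
b\mapsto\max_{\rho^{-\varepsilon/3}\le R\le\rho^{-\varepsilon/2}}\ \min_{|z|=R}|b(z)|
$$
is continuous. It is positive, because each $b$ has finitely many zeros in that disc. It is therefore at least some $c>0$.

On a maximizing circle we also have $|1-z|\ge\rho^{-\varepsilon/3}-1$, so $|e(z)|\le C\theta^{1-\varepsilon}$ there. Cauchy's estimate gives $|e_k|\le C\theta^{1-\varepsilon}\rho^{\varepsilon k/3}$. Since $r=\rho^{\varepsilon/4}$, it follows that $|e|_r\le C\theta^{1-\varepsilon}$.

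Substituting in (A.12) gives
$$
\theta^2\le\frac{C\ell}{\sigma^2T}+\frac{C\ell^3}{\sigma^2d_*}\,\theta^{1-\varepsilon}.
$$
Hence $|y_0-\hat y_0|\le\theta\le\Delta$ for all $h,i,j$. The argument in A.3 gives the bounds on $\widehat{\mathbf A}$. ∎

### A.5. Proof of Theorem 5.4

*Construction.* Let $\|\mathbf A\|_2\le\rho^4/4$. Let $(\boldsymbol\epsilon_t^0,\boldsymbol\epsilon_t^1,\boldsymbol\epsilon_t^2)$ be i.i.d. centered Gaussian vectors, independent of $S$, with covariance
$$
\begin{pmatrix}\mathbf I&\mathbf A^\top&\mathbf 0\\ \mathbf A&\rho^4\mathbf I&-\mathbf A^\top\\ \mathbf 0&-\mathbf A&\rho^4\mathbf I\end{pmatrix}.
$$
This matrix is positive definite, since its off-diagonal part has spectral norm at most $\rho^4/2$. Put $\boldsymbol E^k_t=\sqrt{S_t}\,\boldsymbol\epsilon_t^k$ and
$$
\boldsymbol X_t=\boldsymbol E_t^0+\boldsymbol E_{t-1}^1+\boldsymbol E_{t-2}^2,\qquad
\boldsymbol H_t^1=\boldsymbol E_t^1+\boldsymbol E_{t-1}^2-\mathbf A\boldsymbol X_t,\qquad
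\boldsymbol H_t^2=\boldsymbol E_t^2 .
$$
Direct substitution gives
$$
\begin{aligned}
\boldsymbol X_t&=\mathbf A\boldsymbol X_{t-1}+\boldsymbol H^1_{t-1}+\boldsymbol E_t^0,\\
\boldsymbol H_t^1&=-\mathbf A^2\boldsymbol X_{t-1}-\mathbf A\boldsymbol H^1_{t-1}+\boldsymbol H^2_{t-1}+(\boldsymbol E_t^1-\mathbf A\boldsymbol E_t^0).
\end{aligned}
$$
Both $\boldsymbol\epsilon_t^1-\mathbf A\boldsymbol\epsilon_t^0$ and $\boldsymbol\epsilon_t^2$ are uncorrelated with $\boldsymbol\epsilon_t^0$. So Definition 3.1 holds with $\boldsymbol\Psi=\mathbf I$, $m=2d$, $\tau=0$, and $\mathbf F^3=\mathbf 0$. The matrices $\mathbf B_k\mathbf B_k^\top$ are $\mathbf I,\rho^4\mathbf I,\rho^4\mathbf I,\mathbf 0,\ldots$, so Condition 1 holds with $L=1$ and $d_*=d$.

*Divergence.* Given $S$, the process is centered Gaussian with
$$
\operatorname{Cov}(\boldsymbol X_t)=v_t\mathbf I,\qquad
\operatorname{Cov}(\boldsymbol X_{t+1},\boldsymbol X_t)=(S_t-S_{t-1})\mathbf A,
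$$
where $v_t=S_t+\rho^4(S_{t-1}+S_{t-2})$. Covariances at longer lags vanish. After dividing $\boldsymbol X_t$ by $\sqrt{v_t}$, the sample has covariance $\mathbf I+\boldsymbol\Theta$. The only nonzero blocks of $\boldsymbol\Theta$ are the subdiagonal blocks $\kappa_t\mathbf A$ and their transposes, where
$$
|\kappa_t|=\frac{|S_t-S_{t-1}|}{\sqrt{v_tv_{t+1}}}\le\rho^{-4}\,\frac{|S_t-S_{t-1}|}{S_t+S_{t-1}} .
$$
Thus $\|\boldsymbol\Theta\|_2\le1/2$. Let $P_{\mathbf A}$ be the joint law of $S$ and the sample. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$,
$$
\mathrm{KL}(P_{\mathbf A}\|P_{\mathbf 0})
=\tfrac12\mathbb E\{\operatorname{tr}\boldsymbol\Theta-\log\det(\mathbf I+\boldsymbol\Theta)\}
\le\tfrac12\mathbb E\|\boldsymbol\Theta\|_F^2\le\rho^{-8}\,\mathcal I_+\|\mathbf A\|_F^2 .
$$

*Testing.* Consider the $d(d-1)$ matrices with a single off-diagonal entry $a$. Each has divergence at most $(\log d)/16$ from $P_{\mathbf 0}$. By Fano's inequality, any rule for choosing among them has average error probability at least
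$$
1-\frac{(\log d)/16+\log2}{\log\{d(d-1)\}}\ge\frac12 .
$$
These matrices have distinct supports and are at mutual distance $a$ in $\|\cdot\|_{\max}$. Both lower bounds follow.

Finally, $|S_t-S_{t-1}|/(S_t+S_{t-1})\le\frac12|\log(S_t/S_{t-1})|$. Under Condition 3, (A.11) with $k=1$ gives $\mathbb E\log^2(S_t/S_{t-1})\le2\sigma^2$. Therefore $\mathcal I_+\le\sigma^2T/2$. ∎
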